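# Trading Gradient Calls for One-Point Feedback in Composite Optimization with a Black-Box Quadratic Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $f+g$ over the unit ball of $\mathbb R^n$ to accuracy $\varepsilon$. The function $f$ is convex, $G$-Lipschitz and observed through noisy values, and $g$ is observed through gradients. The sliding method of Beznosikov, Stepanov, Voronov and Gasnikov uses order $n^2$ values. We determine how far this can be reduced when $g$ is an unknown quadratic penalty with a $d$-dimensional kernel and positive spectrum in $[G^2/\varepsilon,\chi G^2/\varepsilon]$. Fix $\kappa=G/\varepsilon\ge100$, $d\ge\kappa^8$, $\chi\ge2$ and a positive noise level, and let $n\to\infty$. With $n^\alpha$ values, $0<\alpha<2$, the optimal number of gradient calls is, up to absolute constants,
$$\sqrt\chi\,\big[\kappa^2(2-\alpha)+d(1-\alpha)_+\big]\ln n .$$
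The lower bound covers all randomized methods that query $f$ in the ball of radius 2. For $\chi=1$ we also give a class on which every method exceeds one of the two separately optimal oracle counts by a factor of order $\sqrt n$.

## 1. Introduction

**Composite optimization.** We study the problem
$$\min_{x\in\mathcal X}\ \Psi(x)=f(x)+g(x),\qquad g(x)=\tfrac12\langle x,Ax\rangle,\tag{1}$$
where $\mathcal X$ is the Euclidean unit ball, $f$ is convex and $G$-Lipschitz, and $A\succeq0$. Such a term $g$ enforces the constraint $Ax=0$. The consensus penalties of distributed optimization are examples: with $M$ devices, their kernel has dimension $d=n/M$. Following [1], we scale the penalty so that its positive eigenvalues lie between $G^2/\varepsilon$ and $\chi G^2/\varepsilon$. We put $\kappa=G/\varepsilon$.

**Gradient-free methods.** Under one-point feedback, a query at $y$ returns $f(y)$ plus fresh noise of variance at most $\sigma^2$. Beznosikov, Stepanov, Voronov and Gasnikov [1] combine this oracle with a gradient oracle for $g$. On (1), their method makes
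$$N=O(\kappa\sqrt\chi)\ \text{ gradient calls},\qquad T=O\big(\kappa\sqrt\chi+n\kappa^2+n^2\kappa^2\sigma^2/\varepsilon^2\big)\ \text{ value calls}.\tag{2}$$
If $\ker A$ were known, one could work inside it and replace $n$ by $d$. For sliding methods one usually expects each oracle to be called about as often as it would be if the other were free. This suggests that $n^2$ in (2) could become $d^2$ with no extra gradient calls. We show that it cannot, and we find how many extra calls are needed.

### 1.1. Our contribution

We prove lower bounds on the pair $(N,T)$ and give two methods that match them as $n\to\infty$; see Table 1. In that setting, any gradient budget independent of $n$ forces $T=\Omega(n^2)$, although the kernel has fixed dimension. Removing one factor of $n$ costs order $\kappa^2\sqrt\chi\ln n$ gradient calls. Removing the other costs order $d\sqrt\chi\ln n$.

| $T=n^\alpha$ | $N$ from [1] | Optimal $N$ |
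|---|---|---|
| $\alpha>2$ | $O(\kappa\sqrt\chi)$ | bounded in $n$ |
| $1\le\alpha<2$ | no guarantee | $\Theta\big(\kappa^2(2-\alpha)\sqrt\chi\ln n\big)$ |
| $0<\alpha<1$ | no guarantee | $\Theta\big((\kappa^2+d(1-\alpha))\sqrt\chi\ln n\big)$ |

*Table 1. Here $\kappa\ge100$, $d\ge\kappa^8$, $\chi\ge2$, $\sigma>0$ and $\alpha$ are fixed, and $n\to\infty$. The constants are absolute (Theorem 3.6).*

When $\chi=1$, as for the centralized penalty of [1], the logarithms disappear and there are two thresholds; see Table 2. The second threshold holds for every $d<n$. It gives the $\sqrt n$ obstruction to separating the two complexities (Corollary 3.8).

| $N$ | $C\kappa\le N\le\kappa^2/40$ | $C\kappa^2\le N\le d/10$ | $N\ge d$ |
|---|---|---|---|
| Optimal $T$ | $\Theta(n^2)$ | $\Theta(n)$ | $O(1)$ |

*Table 2. Dependence on $n$ for $\chi=1$ and fixed $\kappa\ge100$, $d\ge\kappa^8$, $\sigma>0$. Here $C$ is an absolute constant. The entries follow from (2) and Theorem 3.7.*

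The lower bounds treat $g$ as a black box, as the main theorem of [1] does. They are not communication bounds for a network whose consensus subspace is known in advance.

### 1.2. Comparison with known results

**Sliding.** Separate bounds for the two oracles were obtained by Lan [2] for subgradients, in [3] for two-point feedback, and in [4] for several other oracles. With subgradients, both counts for (1) are free of $n$ [2]. Dorn et al. [5] prove lower bounds for exact values when a regularizer is known or partial gradients are unlimited. They leave joint budgets open in their saddle-point model. A joint bound for gradients and Hessians appears in [6]. We know of no earlier joint lower bound for the oracles of [1].

**Gradient-free methods.** Without a penalty, order $n^2$ noisy values are necessary [7]. Rajaraman and Han [8] obtain $\min\{n^{5/2}/\varepsilon^2,n^2/\varepsilon^4\}$ in normalized units, and [9] extends this to all convex bodies. These bounds use the whole space. Applied inside a known kernel, they depend on $d$ only.

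**Matrix–vector products.** The closest work is that of Simchowitz, El Alaoui and Recht [10]. They show that finding a leading $d$-dimensional eigenspace takes $\Omega(d\ln n/\sqrt{\mathrm{gap}})$ products; see also [11, 12]. Their result does not apply here, because an optimizer need not find the kernel and the values of $f$ leak information about it.

We borrow the determinant potential from [10] and adaptive Wishart conditioning from [13]. Bounding information by a log-Sobolev inequality is in the spirit of Efroimovich's inequality (see [14]). One of our hard functions is Nemirovski's [15], randomly rotated as in [16]. Our methods use standard Chebyshev filters and a randomized range finder [17]. The main new step is Lemma 3.2, a volume bound that holds under any adaptive interleaving of the two oracles.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector onto a subspace $V$ is $P_V$, and $\mathrm{proj}_R$ is the projection onto the ball of radius $R$. We put $\mathcal U=\ker A$, $P=P_{\mathcal U}$ and $f^*=\min_{\mathcal X\cap\mathcal U}f$. The letters $c,C$ denote positive absolute constants. Throughout, $n\ge8$, $1\le d<n$, $\kappa\ge100$ and $\sigma>0$.

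**Definition 2.1 (Admissible instance).** A matrix $A\succeq0$ is *admissible* if $\dim\mathcal U=d$ and its positive eigenvalues lie in $[\mu,\chi\mu]$, where $\mu=G^2/\varepsilon$. An instance is admissible if, in addition, $f$ is convex and $G$-Lipschitz on $\mathbb R^n$.

**Definition 2.2 (Sufficient budget).** A *method with budget $(N,T)$* is a randomized adaptive algorithm that knows all numerical parameters. On every input, it makes at most $N$ gradient calls $x\mapsto Ax$ and at most $T$ value calls $y\mapsto f(y)+\xi$ with $\|y\|\le2$. It returns $\hat x\in\mathcal X$. The noises are fresh, centered and of variance at most $\sigma^2$.

The method is *successful* if $\mathbb E\Psi(\hat x)-\min_{\mathcal X}\Psi\le\varepsilon$ for all admissible instances and all such noises. In that case the budget is *sufficient*.

The value queries and the output are called *test points*. All lower bounds use $\mathcal N(0,\sigma^2)$ noise.

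With $t=\|x-Px\|$ we have $\Psi(x)\ge f(Px)-Gt+\mu t^2/2$. Hence
$$f^*-\varepsilon/2\le\min_{\mathcal X}\Psi\le f^*.\tag{3}$$
Finally, we set
$$\tau=\frac{TG^2}{\sigma^2},\qquad \eta_0=\frac{d+\ln(T+1)}{n}+\frac{\tau}{n^2},$$
and, for $\chi>1$,
$$\omega=\frac{\sqrt\chi+1}{\sqrt\chi-1},\qquad\gamma=\ln\omega,\qquad\rho=10^6\,\omega\chi(N+1)^3\eta_0 .$$
For $\chi\ge2$, the number $1/\gamma$ is of order $\sqrt\chi$.

## 3. Main part

### 3.1. From two oracles to one volume bound

Our hard instances have $f(x)=\phi(U^\top x)$, where the columns of $U\in\mathbb R^{n\times d}$ form an orthonormal basis of $\mathcal U$. A random pair $(A,U)$ is *invariant* if $(OAO^\top,OU)$ has the same law for every $O\in SO(n)$.

The first lemma says that noisy values reveal little about the kernel outside the span of the gradient calls.

**Lemma 3.1.** *Let $(A,U)$ be invariant, and let $\phi$ be a fixed $G'$-Lipschitz $C^1$ function. Consider a method with budget $(N,T)$, where $N\le n/8$. Let $S$ be the span of its gradient queries and their answers. Suppose it ends by naming at most $J$ vectors $z_i\in S^\perp$ of norm at most one. Then*
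$$\mathbb E\max_i\|P_{S+\mathcal U}z_i\|^2\le\frac{100}{n}\Big(d+\ln J+\frac{TG'^2}{n\sigma^2}\Big).$$

The second lemma confines the kernel coordinates of all test points to one ellipsoid. The values determine its initial size, and each gradient call multiplies its volume by at most $\omega^3$.

**Lemma 3.2.** *Let $\chi>1$ and $\rho\le1$. There is an invariant pair $(A,U)$ with the following property. For every fixed $G$-Lipschitz $C^1$ function $\phi$ and every method with budget $(N,T)$, with probability at least $0.99$ the matrix $A$ is admissible and some $\Sigma\in\mathbb R^{d\times d}$ satisfies*
$$\Sigma\succeq\rho I,\qquad\det\Sigma\le\rho^d\omega^{6N},\qquad U^\top yy^\top U\preceq\Sigma\ \text{ for all test points }y.$$

The third lemma shows that a successful method must explore many directions of the kernel.

**Lemma 3.3.** *Fix an admissible $A$, a basis $U$ and a successful method.*

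*(a) Let $d\ge\kappa^8$ and $k=\lfloor\kappa^2/16\rfloor$. There is a random convex $G$-Lipschitz $C^1$ function $\phi$, whose law depends only on $G,k,d$, with the following property. With probability at least $1/3$, some $k$ test points $y_i$ give vectors $U^\top y_i$ with Gram determinant at least $\kappa^{-6k}$.*

*(b) Let $\phi(w)=\langle a,w\rangle$ with $a\sim\mathcal N(0,100\varepsilon^2I/d)$. For the value queries $y_t$, put*
$$\Lambda=\frac{100\varepsilon^2}{d\sigma^2}\sum_tU^\top y_ty_t^\top U,\qquad\nu=\operatorname{tr}\big[\Lambda(I+\Lambda)^{-1}\big].$$
*Then $\mathbb E\nu\ge d/5$.*

Together these lemmas give a non-asymptotic lower bound.

**Theorem 3.4.** *Let $\chi>1$. Every sufficient budget satisfies*
$$N\ge\frac{d}{40\gamma}\ln\frac1{\rho(1+\tau)}.\tag{4}$$
*If $d\ge\kappa^8$, it also satisfies*
$$N\ge\frac{\kappa^2}{100\gamma}\ln\frac1{\kappa^6\rho}.\tag{5}$$

If $N$ and the other parameters stay fixed as $n\to\infty$, then (5) bounds $\rho$ away from zero. Hence $T=\Omega(n^2)$.

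### 3.2. Algorithms and convergence analysis

For $\chi>1$ and $0<\zeta\le1$, let $p_\zeta$ be the rescaled Chebyshev polynomial of degree
$$D(\zeta)=\lceil\gamma^{-1}\ln(2/\zeta)\rceil .$$
It has $p_\zeta(0)=1$ and $|p_\zeta|\le\zeta$ on $[\mu,\chi\mu]$. Thus $p_\zeta(A)=P+E$, where $E$ is symmetric, $EP=0$ and $\|E\|\le\zeta$. One product with $p_\zeta(A)$ costs $D(\zeta)$ gradient calls.

For a function $\varphi$ on $\mathbb R^m$, we use the estimator of [1],
$$\tilde\varphi'_r(w)=\frac m{2r}\big(\varphi(w+re)+\xi^+-\varphi(w-re)-\xi^-\big)e,\tag{6}$$
where $e$ is uniform on the unit sphere. Below, $c_0$ is a small absolute constant, $C_1,C_2$ are large absolute integers, and $K=\lceil C_2\kappa^2\rceil$. A bar denotes the average of the first $K$ iterates.

**Algorithm 1 (filtered estimates).**

1. Set $F=p_\zeta(A)$, $r=c_0/\kappa$, $B=\lceil(d+n\zeta^2)(1+n\sigma^2/\varepsilon^2)\rceil$ and $x_1=0$.
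2. For $t=1,\dots,K$, let $v_t$ be the mean of $B$ independent copies of $\tilde f'_r(Fx_t)$, and set $x_{t+1}=\mathrm{proj}_1\big(x_t-Fv_t/(G\sqrt K)\big)$.
3. Return $F\bar x$.

**Algorithm 2 (filtered directions).**

1. Set $m=C_1d$ and draw $\Gamma\in\mathbb R^{n\times m}$ with independent $\mathcal N(0,1/m)$ entries. Compute $Z=p_\zeta(A)\Gamma$. The matrix $Q=p_{n^{-3}}(A)\Gamma$ is applied to vectors but never formed.
2. Set $r=c_0/[\kappa(1+\zeta\sqrt{n/d})]$, $B=\lceil d(1+(d+n\zeta^2)\sigma^2/\varepsilon^2)\rceil$ and $w_1=0\in\mathbb R^m$.
3. For $t=1,\dots,K$, compute $x=Qw_t$. Let $v_t$ be the mean of $B$ independent copies of
$$\frac m{2r}\big(f(x+rZe)+\xi^+-f(x-rZe)-\xi^-\big)e .$$
If $\|x\|>1$, add $GQ^\top x/\|x\|$ to $v_t$. Set $w_{t+1}=\mathrm{proj}_{5/4}\big(w_t-v_t/(G\sqrt K)\big)$.
4. Return $\mathrm{proj}_1(Q\bar w)$. If a value query would leave the ball of radius 2, stop and return $0$ instead.

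**Theorem 3.5.** *Let $\chi>1$.*

*(a) If $\zeta\le c/(\kappa\sqrt\chi)$, Algorithm 1 is successful with*
$$N=O\big(\kappa^2D(\zeta)\big),\qquad T=O\big(\kappa^2(d+n\zeta^2)(1+n\sigma^2/\varepsilon^2)\big).$$

*(b) If $\kappa\le d$, $\chi\le n$ and $n^{-1/2}\le\zeta\le c/(\kappa\sqrt{d\ln n})$, Algorithm 2 is successful with*
$$N=O\big(dD(\zeta)+\kappa^2D(n^{-3})\big),\qquad T=O\big(\kappa^2d\,(1+(d+n\zeta^2)\sigma^2/\varepsilon^2)\big).$$

As $\zeta$ decreases, Algorithm 1 turns the factor $n^2$ of (2) into $nd$, and Algorithm 2 turns $nd$ into $d^2$. Our main result says that both do so at the optimal price.

**Theorem 3.6.** *Fix $G,\varepsilon,\sigma$, $\chi>1$, $d\ge\kappa^8$ and $\alpha>0$. Let $N_n$ be the least $N$ for which $(N,\lfloor n^\alpha\rfloor)$ is sufficient in dimension $n$. Put*
$$R=\gamma^{-1}\big[\kappa^2(2-\alpha)_++d(1-\alpha)_+\big].$$
*Then*
$$cR\le\liminf_{n\to\infty}\frac{N_n}{\ln n}\le\limsup_{n\to\infty}\frac{N_n}{\ln n}\le CR .$$

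### 3.3. Application to penalties of centralized type

The centralized penalty of [1] is a multiple of the squared distance to a subspace. This is the case $\chi=1$, in which one gradient call gives an exact projection.

**Theorem 3.7.** *Let $\chi=1$.*

*(a) The following two budgets are sufficient:*
$$\Big(O(\kappa^2),\ O\big(\kappa^2d(1+n\sigma^2/\varepsilon^2)\big)\Big),\qquad\Big(d,\ O\big(\kappa^2d(1+d\sigma^2/\varepsilon^2)\big)\Big).$$

*(b) Every sufficient budget with $N\le d/10$ has $T\ge10^{-6}\,nd\,\sigma^2/\varepsilon^2$.*

*(c) If $d\ge\kappa^8$, every sufficient budget with $N\le\kappa^2/40$ has $\eta_0\ge10^{-5}\kappa^{-12}$. In particular, $T=\Omega(n^2)$ when the other parameters are fixed.*

Parts (a) and (b) give the following at once.

**Corollary 3.8.** *Let $\chi=1$, $\kappa=100$, $\sigma=\varepsilon$ and $d=\lceil\sqrt n\rceil$. Some successful method makes $O(1)$ gradient calls, and another makes $O(n)$ value calls. Yet every sufficient budget has $N>\sqrt n/10$ or $T\ge10^{-6}n^{3/2}$.*

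**Remark.** We have not optimized the constants or the condition $d\ge\kappa^8$. We do not determine the power of $\kappa$ in the value counts of Table 2, or the order of the bounded quantity $N_n$ for $\alpha\ge2$.

# Supplementary Material

## A. Basic Facts

**Lemma A.1** (see [18]). *For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$. A 1-Lipschitz function of a standard Gaussian vector lies within $t$ of its mean, with the same bound on the exceptional probability.*

**Lemma A.2** (log-Sobolev inequality [19, Ch. 5]). *Give $SO(p)$, $p\ge3$, the Frobenius metric. Let $\pi$ have a density proportional to a positive $C^1$ function $\ell$ with respect to Haar measure. Then*
$$\mathrm{KL}(\pi\,\|\,\mathrm{Haar})\le\frac2{p-2}\,\mathbb E_\pi\|\nabla\ln\ell\|_F^2 .$$

**Lemma A.3** (Bartlett decomposition; see [13]). *Let $H=\Xi^\top\Xi$, where $\Xi$ has $p$ independent $\mathcal N(0,P_V/n)$ rows. For a fixed unit vector $q\in V$, put*
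$$\beta=\langle q,Hq\rangle^{1/2},\qquad b=Hq/\beta=\beta q+h .$$
*Then $\beta$, $h$ and $H-bb^\top$ are independent. The variable $n\beta^2$ is chi-square with $p$ degrees of freedom, and $h\sim\mathcal N(0,P_{V\cap q^\perp}/n)$. The matrix $H-bb^\top$ has the law of $H$ with $(p,V)$ replaced by $(p-1,V\cap q^\perp)$.*

**Lemma A.4** (stochastic subgradient descent). *Let $\Phi$ be convex on a centered ball of radius at most 2. Suppose each estimate has conditional mean within $\beta$ of a subgradient and second moment at most $C'G^2$. Then $K$ projected steps of size $1/(G\sqrt K)$ from the origin give*
$$\mathbb E\Phi(\bar w)-\min\Phi\le(2+C'/2)\,G/\sqrt K+4\beta .$$

## B. Auxiliary Results

**Lemma B.1.** *Let $X$ be the squared length of the projection of a uniform unit vector in $\mathbb R^p$ onto a fixed $q$-dimensional subspace. Then $\mathbb Ee^{pX/4}\le2^{q/2}$.*

*Proof.* Let $Y$ be an independent chi-square variable with $p$ degrees of freedom. Then $XY$ is chi-square with $q$ degrees of freedom. Jensen's inequality gives $\mathbb Ee^{pX/4}\le\mathbb Ee^{XY/4}=2^{q/2}$. ∎

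**Lemma B.2.** *Let $O$ be Haar distributed on $SO(n)$. Reveal at most $n-2$ products $Ox$ or $O^\top x$ at adaptively chosen points. Conditionally on them, $O$ is uniform on the matrices consistent with the answers.*

*Proof.* Use induction on the number of products. The consistent matrices form a coset of the group of rotations fixing a subspace pointwise. The next point is fixed given the past. Conditioning the uniform law on its image gives the uniform law on a coset of its stabilizer. ∎

**Lemma B.3.** *If $\Sigma\succ0$ and $w_iw_i^\top\preceq\Sigma$ for $i\le k$, the Gram determinant of $w_1,\dots,w_k$ is at most the product of the $k$ largest eigenvalues of $\Sigma$.*

*Proof.* The vectors $\Sigma^{-1/2}w_i$ have norm at most one, so they span a $k$-volume of at most one. The map $\Sigma^{1/2}$ multiplies $k$-volumes by at most the product of its $k$ largest singular values. ∎

**Lemma B.4.** *Let $\varphi$ be convex and $G'$-Lipschitz on $\mathbb R^m$, and let $\varphi_r$ be its average over balls of radius $r$. Then $\varphi_r$ is convex and $G'$-Lipschitz, $|\varphi_r-\varphi|\le G'r$, and $\mathbb E\tilde\varphi'_r=\nabla\varphi_r$. Moreover, for every matrix $F$,*
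$$\mathbb E\|F\tilde\varphi'_r\|^2\le C\|F\|_F^2\,(G'^2+m\sigma^2/r^2).$$

*Proof.* All claims but the last are standard [1, 20]. The difference $\delta=\varphi(w+re)-\varphi(w-re)$ is centered, and concentration on the sphere [20] gives $(\mathbb E\delta^4)^{1/2}\le CG'^2r^2/m$. Also $\mathbb E\|Fe\|^4\le3\|F\|_F^4/m^2$. Apply the Cauchy–Schwarz inequality to $\delta^2\|Fe\|^2$, and use independence for the noise term. ∎

## C. Proof of Lemma 3.1

By invariance we may write $(A,U)=(OA_0O^\top,OU_0)$, with $O$ Haar distributed and independent of $(A_0,U_0)$. Fix $(A_0,U_0)$ and the method's random seed.

Let $\mathcal F$ contain the whole transcript and the vectors $O^\top x_j$ for the gradient queries $x_j$. Since $O^\top Ax_j=A_0O^\top x_j$, this determines $O^\top$ on $S$. The matrices that agree with it there form a coset $\mathcal M$. This coset is isometric to $SO(p)$, where $p=n-\dim S\ge3n/4$.

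**The posterior.** First consider the experiment in which the value answers are pure noise. A gradient call consists of one product with $O^\top$ and one with $O$. By Lemma B.2, $O$ is then uniform on $\mathcal M$ given $\mathcal F$.

By Bayes' formula, in the true experiment the conditional law $\pi$ of $O$ has density on $\mathcal M$ proportional to
$$\ell(O')=\exp\Big(-\frac1{2\sigma^2}\sum_t\big(Y_t-\phi(U_0^\top O'^\top y_t)\big)^2\Big).$$
Here $y_t$ and $Y_t$ are the observed value queries and answers.

At the true matrix $O$, the gradient of $\ln\ell$ in $\mathbb R^{n\times n}$ equals
$$\sigma^{-2}\sum_t\xi_t\,y_t\big(U_0\nabla\phi(U^\top y_t)\big)^\top .$$
Given $O$, the summands are martingale differences. The matrix multiplying $\xi_t$ has Frobenius norm at most $2G'$. So the expected squared norm of the gradient is at most $4\tau'$, where $\tau'=TG'^2/\sigma^2$.

Projecting onto the tangent space of $\mathcal M$ does not increase the norm. Since $p-2\ge n/2$, Lemma A.2 and the tower property give
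$$\mathbb E\,\mathrm{KL}\big(\pi\,\|\,\mathrm{Unif}(\mathcal M)\big)\le16\tau'/n.\tag{7}$$

**The overlap.** The vectors $z_i$ are $\mathcal F$-measurable. Under the uniform law on $\mathcal M$, the space $(S+\mathcal U)\cap S^\perp$ is a uniform subspace of $S^\perp$ of some fixed dimension at most $d$.

Put $X=\frac p4\max_i\|P_{S+\mathcal U}z_i\|^2$. Lemma B.1 gives $\mathbb E_{\rm Unif}\,e^X\le J2^{d/2}$. The variational formula for relative entropy then gives
$$\mathbb E_\pi X\le\mathrm{KL}\big(\pi\,\|\,\mathrm{Unif}(\mathcal M)\big)+\ln J+d/2 .$$
Multiply by $4/p\le16/(3n)$, take expectations and use (7). ∎

## D. Proof of Lemma 3.2

We will use the inequalities
$$\omega-1\ge2\chi^{-1/2},\qquad1-\omega^{-1}\ge\chi^{-1/2},\qquad n\ge10^6\chi(N+1)^3d .$$
The last one follows from $\rho\le1$.

**The instance.** Let $U$ be a uniform orthonormal frame. Put $n_1=\lceil\omega^4n\rceil$ and $s=\sqrt{n_1/n}\ge\omega^2$. Independently of $U$, draw $\Xi\in\mathbb R^{n_1\times n}$ with independent $\mathcal N(0,1/n)$ entries. Set $P=UU^\top$ and
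$$H=(I-P)\Xi^\top\Xi(I-P),\qquad A=\mu(s-\omega)^{-2}H .$$
This pair is invariant. By Lemma A.1, the singular values of $\Xi$ on $\mathcal U^\perp$ lie in $[s-\omega,s+\omega]$, except with probability $2e^{-2n/\chi}$. Then $A$ is admissible, because
$$\frac{s+\omega}{s-\omega}\le\frac{\omega+1}{\omega-1}=\sqrt\chi .$$

We may assume that there are exactly $N$ gradient queries $x_1,\dots,x_N$ and that they are linearly independent. Indeed, a dependent query needs no oracle call, and unused calls can be made at the end. Let $S_j$ be the span of the first $j$ queries and answers.

**Step 1: new directions.** Let $z_j$ be the normalized component of $x_j$ orthogonal to $S_{j-1}$. If that component is zero, $z_j$ is omitted from all lists below. For a test point $y$, put $y^\perp=y-P_{S_N}y$. Let $\eta=10^5(N+1)\eta_0$, so that
$$\rho=10\,\omega\chi(N+1)^2\eta\le1.\tag{8}$$

Apply Lemma 3.1 to the method stopped just before each gradient call, and once more at the end with $J=T+1$. By Markov's inequality, with probability at least $0.999$,
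$$\|P_{S_{j-1}+\mathcal U}z_j\|^2\le\eta\ \text{ for all }j,\qquad\|U^\top y^\perp\|^2\le4\eta\ \text{ for all test points }y.\tag{9}$$

**Step 2: exposing the matrix.** Condition on $U$, the seed and the noise sequence. Let $q_j$ be the unit vector obtained by orthogonalizing $(I-P)x_j$ against $q_1,\dots,q_{j-1}$. If the result is zero, call step $j$ *degenerate*. In that case choose a unit vector $q_j$ orthogonal to $\mathcal U,q_1,\dots,q_{j-1}$ by a fixed rule.

Starting from $H_0=H$, define
$$\beta_j=\langle q_j,H_{j-1}q_j\rangle^{1/2},\qquad b_j=H_{j-1}q_j/\beta_j=\beta_jq_j+h_j,\qquad H_j=H_{j-1}-b_jb_j^\top .$$
The matrix $H_j$ vanishes on $\mathcal U+\operatorname{span}(q_1,\dots,q_j)$, so $Hx_j=\sum_{i\le j}\langle b_i,x_j\rangle b_i$. Thus $x_j,z_j,q_j$ are determined by $b_1,\dots,b_{j-1}$, and Lemma A.3 applies inductively. Given the past, $n\beta_j^2$ is chi-square with $n_1-j+1$ degrees of freedom. Likewise, $\sqrt n\,h_j$ is standard Gaussian in a subspace of $\mathcal U^\perp$ of dimension $n-d-j$.

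The variable $\beta_j^2$ has mean at most $\omega^4(1+1/n)$ and variance at most $4\omega^4/n$. By Chebyshev's inequality, except with probability $4N\chi/n$,
$$\beta_j^2\le\omega^5\quad\text{for all }j.\tag{10}$$
Next consider the at most $2N^2$ numbers
$$\|h_j\|^2-1,\qquad\langle h_j,h_i\rangle\ \ (i<j),\qquad\langle h_j,z_i\rangle\ \ (i\le j).\tag{11}$$
Each has second moment at most $(d+N+2)/n\le10^{-4}\eta$. So their squares sum to at most $N^2\eta$, except with probability $2\cdot10^{-4}$.

All the events above hold together with probability at least $0.99$. The rest of the proof is deterministic on their intersection.

**Step 3: the known subspace.** Suppose that steps $1,\dots,j$ are non-degenerate. For each $i\le j$ there is then a unique $\theta_i\in\mathbb R^d$ with
$$\tilde q_i:=q_i+U\theta_i\in\operatorname{span}(x_1,\dots,x_i).$$
Put $M_j=\sum_{i\le j}\theta_i\theta_i^\top$.

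Since $H\tilde q_i=\beta_ib_i+\sum_{l<i}\langle b_l,q_i\rangle b_l$ and $\beta_i>0$, the first $i$ answers span the same space as $b_1,\dots,b_i$. Therefore
$$\tilde h_i:=b_i-\beta_i\tilde q_i=h_i-\beta_iU\theta_i\in S_i,\qquad S_i=S_{i-1}+\operatorname{span}(z_i,\tilde h_i).$$
Let $S_j^+=S_j+\mathbb Rx_{j+1}$ for $j<N$, and $S_N^+=S_N$. This space is spanned by the $\tilde h_i$ with $i\le j$ and the $z_l$ with $l\le\min\{j+1,N\}$.

The images of these vectors under $I-P$ are $h_i$ and $(I-P)z_l$. We compare their Gram matrix with the identity.

- The entries listed in (11) are already controlled. In particular, $\|h_i\|^2\le2$.
- Entries between two vectors $(I-P)z_l$ differ from those of the identity by at most $\eta$. This follows from (9), since the $z_l$ are orthonormal.
- For $i<l$ we have $h_i\in S_{l-1}+\mathcal U$. So (9) gives $\langle h_i,z_l\rangle^2\le2\eta$.

The squared Frobenius distance to the identity is thus at most $7N^2\eta$, which is at most $1/\chi$ by (8). Hence the Gram matrix is at least $\omega^{-1}I$.

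Write $y\in S_j^+$ as a combination of the spanning vectors. The squares of its coefficients sum to at most $\omega\|(I-P)y\|^2$. The images of the spanning vectors under $U^\top$ are $-\beta_i\theta_i$ and $U^\top z_l$. By (9), (10) and the Cauchy–Schwarz inequality, for all $u\in\mathbb R^d$,
$$\langle U^\top y,u\rangle^2\le\|(I-P)y\|^2\;u^\top\big(\omega^6M_j+\omega N\eta I\big)u.\tag{12}$$
In particular, $I-P$ is injective on $S_j^+$. So if $j<N$, step $j+1$ is non-degenerate. By induction, (12) holds for all $0\le j\le N$.

**Step 4: the determinant.** For $j<N$, take $y=\sum_{i\le j+1}\langle\theta_i,u\rangle\tilde q_i$ in (12). Both $\langle U^\top y,u\rangle$ and $\|(I-P)y\|^2$ equal $u^\top M_{j+1}u$. Hence
$$M_{j+1}\preceq\omega^6M_j+\omega N\eta I .$$
Put $\Sigma_j=8\omega^6M_j+\rho I$. By (8), $8\omega^7N\eta\le\omega^6\rho/\sqrt\chi\le(\omega^6-1)\rho$. It follows that $\Sigma_{j+1}\preceq\omega^6\Sigma_j$.

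The difference $\Sigma_{j+1}-\Sigma_j$ has rank at most one. So at most one eigenvalue of $\Sigma_j^{-1/2}\Sigma_{j+1}\Sigma_j^{-1/2}$ differs from one, and that eigenvalue is at most $\omega^6$. Consequently $\det\Sigma_N\le\rho^d\omega^{6N}$.

Finally, split a test point as $y=P_{S_N}y+y^\perp$. By (9), (12) and $\|y\|\le2$,
$$U^\top yy^\top U\preceq8\omega^6M_N+8(\omega N+1)\eta I\preceq\Sigma_N .$$
Take $\Sigma=\Sigma_N$. ∎

## E. Proof of Lemma 3.3

In both parts $f(\hat x)=f(P\hat x)\ge f^*$. By (3) and $g\ge0$, success implies $\mathbb E[f(\hat x)-f^*]\le\varepsilon$ on every admissible instance.

**(a)** Let $v_1,\dots,v_k$ be a uniform orthonormal frame in $\mathbb R^d$, and let $\delta=1/(12k^{3/2})$. Let $\upsilon$ have a smooth density supported in $[-\delta,\delta]^k$. Define
$$\phi_t(w)=G\,\mathbb E_\upsilon\max_{i\le t}\big(\langle v_i,w\rangle+\upsilon_i-4i\delta\big),\qquad\phi=\phi_k .$$
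The function $\phi$ is convex, smooth and $G$-Lipschitz. Evaluating it at $-k^{-1/2}\sum_iv_i$ gives $f^*\le-G/\sqrt k$. Also,
$$|\langle v_i,w\rangle|\le\delta\ \text{ for all }i\ge t\quad\Longrightarrow\quad\phi(w)=\phi_t(w),\tag{13}$$
since the $t$-th term of the maximum then dominates all later terms.

Fix the seed and the noises. We define an auxiliary run that maintains a subspace $V\subset\mathbb R^d$, initially $\{0\}$. At each test point $y$, put $w=U^\top y$, and add $w$ to $V$ if $\operatorname{dist}(w,V)>\delta/2$. If now $\dim V=k$, stop. Otherwise, answer a value query using $\phi_{\dim V+1}$. Gradient calls are answered correctly.

Let $V_t$ be the space $V$ when it first has dimension $t$, or its final value if this never happens. It depends on the frame only through $v_1,\dots,v_t$. Given $v_1,\dots,v_{i-1}$, the vector $v_i$ is uniform on the unit sphere of their orthogonal complement. Apply Lemma B.1 to the projection of $V_{i-1}$ onto that complement. A union bound gives
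$$\mathbb P\big(\exists\,i\le k:\ \|P_{V_{i-1}}v_i\|>\delta/4\big)\le k\,2^{k/2}e^{-(d-k)\delta^2/64}\le k\,2^{k/2}e^{-7k}\le0.01,$$
where we used $d\ge\kappa^8\ge16^4k^4$.

Outside this event, consider a test point after which $\dim V=t<k$. For every $i>t$ we have $V\subset V_{i-1}$, and so
$$|\langle v_i,w\rangle|\le2\cdot\delta/4+\delta/2=\delta .$$
By (13), the auxiliary run agrees with the true run until it stops.

If it never stops, then $|\langle v_k,U^\top\hat x\rangle|\le\delta$. In that case $f(\hat x)\ge-6kG\delta=-G/(2\sqrt k)$, so
$$f(\hat x)-f^*\ge G/(2\sqrt k)\ge2\varepsilon .$$
By Markov's inequality, this has probability at most $1/2$ in the true run.

Thus, with probability at least $0.49$, the true run produces $k$ vectors, each at distance more than $\delta/2$ from the span of the previous ones. Their Gram determinant is at least $(\delta/2)^{2k}=(576k^3)^{-k}\ge\kappa^{-6k}$.

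**(b)** Put $s=10\varepsilon$. Given the seed and the transcript, $a$ is Gaussian with covariance $(s^2/d)(I+\Lambda)^{-1}$. Its conditional mean $\hat a$ therefore satisfies $\mathbb E\|\hat a\|^2=s^2\,\mathbb E\nu/d$.

The error is $f(\hat x)-f^*=\|a\|+\langle a,U^\top\hat x\rangle$. Since $\mathbb E\|a\|\ge s\sqrt{2/\pi}$, its mean is at least
$$s\big(0.79-\sqrt{\mathbb E\nu/d}\big).$$
The instance is admissible when $\|a\|\le G$, and the error never exceeds $2\|a\|$. So its mean is at most $\varepsilon+2s^2/G\le0.3s$. Hence $\mathbb E\nu\ge0.49^2d\ge d/5$. ∎

## F. Proof of Theorem 3.4

Both bounds are trivial if $\rho>1$. Otherwise, draw $(A,U)$ from Lemma 3.2 and, independently, $\phi$ from Lemma 3.3. We apply Lemma 3.2 conditionally on $\phi$, and Lemma 3.3 conditionally on an admissible $(A,U)$.

For (5), use the function from Lemma 3.3(a). The events of the two lemmas have probabilities at least $0.99$ and $0.33$, so they intersect. On the intersection, Lemma B.3 and $\Sigma\succeq\rho I$ give
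$$\kappa^{-6k}\le\rho^k\omega^{6N}.$$
Take logarithms and use $k\ge0.06\kappa^2$.

For (4), we may assume $\rho(1+\tau)<1$. Use the linear function from Lemma 3.3(b). Then $\mathbb E\nu\ge0.198d$ and $0\le\nu\le d$. By Markov's inequality, $\|a\|\le G$ with probability at least $0.99$. So the conclusion of Lemma 3.2 holds with probability at least $0.98$, and it holds at some outcome with $\nu\ge0.17d$.

At this outcome, at least $0.16d$ eigenvalues of $\Lambda$ exceed $0.01$. Moreover, $\Lambda\preceq0.01\,\tau\Sigma$, because $100\varepsilon^2\le0.01G^2$. Thus at least $0.16d$ eigenvalues of $\Sigma$ exceed $1/(1+\tau)$. The others are at least $\rho$, so
$$\omega^{6N}\ge\big(\rho(1+\tau)\big)^{-0.16d}.$$
This implies (4). ∎

## G. Proof of Theorem 3.5

By (3), it suffices to show that $\mathbb E\Psi(\hat x)\le f^*+\varepsilon/2$. We choose the constants in the order $c_0$, $C_1$, $c$, $C_2$. The oracle counts follow directly from the descriptions of the algorithms.

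**(a)** The function $\Phi(x)=f_r(Fx)$ is convex, and $Fv_t$ is an unbiased estimate of $\nabla\Phi(x_t)$. We have $\|F\|\le1$ and $\|F\|_F^2\le d+n\zeta^2$. By Lemma B.4 and the choice of $B$, the second moment of $Fv_t$ is $O(G^2)$.

Since $F$ fixes $\mathcal U$, we have $\min_{\mathcal X}\Phi\le f^*+c_0\varepsilon$. For large $C_2$, Lemma A.4 gives $\mathbb Ef(F\bar x)\le f^*+3c_0\varepsilon$. Finally,
$$g(F\bar x)\le\chi\mu\zeta^2/2\le c^2\varepsilon/2 .$$

**(b)** Write $Z=\Pi+E\Gamma$ with $\Pi=P\Gamma$. The two summands are independent, since $EP=0$. Define
$$\bar f(x)=\mathbb Ef(x+rEz),\quad z\sim\mathcal N(0,I_n/m),\qquad\varphi(w)=\bar f(\Pi w).$$
The function $\bar f$ is convex and $G$-Lipschitz, and $|\bar f-f|\le Gr\zeta\sqrt{n/m}\le c_0\varepsilon$. The range of $\zeta$ forces $\kappa\le c\sqrt n$. For small $c$, it follows that $r\zeta\ge c_0/(2\kappa\sqrt n)\ge1/n$.

*A good event.* Take $C_1\ge100$. By Lemma A.1, except with probability $4e^{-m/200}$, the $d$ nonzero singular values of $\Pi$ lie in $[0.8,1.2]$ and $\|\Gamma\|\le3\sqrt{n/d}$. Then $\|Q-\Pi\|\le3n^{-5/2}$, and every value query has norm at most 2.

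We claim that, except with a further probability $e^{-m}$,
$$\big|f(Qw+rZe)-\varphi(w+re)\big|\le CGr\zeta\sqrt{\ln n}\qquad\text{for all }\|w\|\le\tfrac54,\ \|e\|=1.\tag{14}$$
First replace $Q$ by $\Pi$ and fix $(w,e)$. Given $\Pi$, the difference is a centered function of the standard Gaussian vector $\sqrt m\,(I-P)\Gamma e$ in $\mathcal U^\perp$. Its Lipschitz constant is at most $Gr\zeta/\sqrt m$. Lemma A.1 and a union bound give the estimate on an $n^{-3}$-net of pairs $(w,e)$, which has $n^{O(m)}$ points. Passing to all pairs and restoring $Q$ changes the difference by $O(Gn^{-5/2})=O(Gr\zeta)$. This proves (14).

*Descent.* Fix a matrix $\Gamma$ in the good event. By (14), each sample in Algorithm 2 equals $\tilde\varphi'_r(w_t)+\Delta(e)e$, where $|\Delta|\le CmG\zeta\sqrt{\ln n}$. For small $c$,
$$\|\mathbb E\,\Delta(e)e\|\le\max|\Delta|/\sqrt m\le c_0\varepsilon,\qquad\Delta^2\le mG^2 .$$
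By Lemma B.4, one sample has second moment $O(mG^2+m^2\sigma^2/r^2)=O(BG^2)$. So $v_t$ has second moment $O(G^2)$. Its conditional mean is within $c_0\varepsilon$ of a subgradient of the convex function
$$\Phi(w)=\varphi_r(w)+G(\|Qw\|-1)_+ .$$

A minimizer of $f$ on $\mathcal X\cap\mathcal U$ has the form $\Pi w^*$ with $\|w^*\|\le5/4$. Hence $\Phi(w^*)\le f^*+Cc_0\varepsilon$. In the other direction,
$$f(\hat x)\le f(Q\bar w)+G(\|Q\bar w\|-1)_+\le\Phi(\bar w)+Cc_0\varepsilon .$$
For large $C_2$, Lemma A.4 gives $\mathbb E[f(\hat x)\mid\Gamma]\le f^*+Cc_0\varepsilon$, with $C$ independent of $c_0$.

*Remaining terms.* The bad event contributes at most $2G\cdot5e^{-m/200}$ to the expected error in $f$. Since $m\ge C_1\kappa$, this is at most $c_0\varepsilon$ for large $C_1$. On every outcome, $g(\hat x)\le\chi\mu n^{-6}\|\Gamma\|^2$. As $\mathbb E\|\Gamma\|_F^2=n$, we get $\mathbb Eg(\hat x)\le\varepsilon n^{-3}$. A small $c_0$ completes the proof. ∎

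## H. Proof of Theorem 3.6

**Upper bound.** For $\alpha>1$, use Theorem 3.5(a) with $\zeta^2=c'\min\{1,n^{\alpha-2}\}$, where $c'>0$ is small in terms of the fixed parameters. For $\alpha\le1$, use Theorem 3.5(b) with $\zeta^2=n^{\alpha-1}/\ln^2n$. In both cases, for large $n$, the hypotheses hold, $T\le\lfloor n^\alpha\rfloor$ and $N\le CR\ln n+o(\ln n)$.

**Lower bound.** The upper bound gives $N_n=O(\ln n)$. So at the budget $(N_n,\lfloor n^\alpha\rfloor)$,
$$\rho=n^{-\min\{1,\,2-\alpha\}+o(1)}.$$
For $\alpha<2$, inequality (5) and $\min\{1,2-\alpha\}\ge(2-\alpha)/2$ give
$$\liminf_{n\to\infty}\frac{N_n}{\ln n}\ge\frac{\kappa^2(2-\alpha)}{200\gamma}.$$
For $\alpha<1$, we have $\rho(1+\tau)=n^{\alpha-1+o(1)}$. Then (4) bounds the same limit below by $d(1-\alpha)/(40\gamma)$. Averaging the two bounds proves the claim. For $\alpha\ge2$ it is trivial. ∎

## I. Proof of Theorem 3.7

**(a)** Here $P=I-A/\mu$. The proof of Theorem 3.5(a) applies with $F=P$ and $\zeta=0$, which gives the first budget.

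For the second budget, project $d$ independent Gaussian vectors. Almost surely they form a basis of $\mathcal U$. Then run Algorithm 1 on $f|_{\mathcal U}$, in dimension $d$, with $F=I$ and $\zeta=0$.

**Setup for (b) and (c).** Let $U$ be a uniform frame and $A=\mu(I-UU^\top)$. This pair is invariant and admissible, and $N\le n/8$ in both parts. Let $S$ be the final span of the gradient queries and answers, and put $V=U^\top S$. Since $U^\top A=0$, we have $\dim V\le N$. For every test point $y$,
$$\operatorname{dist}(U^\top y,V)\le\|P_{S+\mathcal U}(y-P_Sy)\|.\tag{15}$$

**(b)** Use the linear function from Lemma 3.3(b), and put $t_0=100\varepsilon^2T/(nd\sigma^2)$. Condition on $a$, and apply Lemma 3.1 with $J=1$ and $G'=\|a\|$ to each value query separately. Averaging over $a$ and using (15), we get
$$\mathbb E\operatorname{dist}(U^\top y_t,V)^2\le400\,d(1+t_0)/n .$$
The matrix $\Lambda(I+\Lambda)^{-1}$ is bounded above by both $I$ and $\Lambda$. So $\nu\le N+\operatorname{tr}(P_{V^\perp}\Lambda)$, and
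$$d/5\le\mathbb E\nu\le d/10+400\,d\,t_0(1+t_0).$$
Hence $t_0\ge10^{-4}$, which is the claim.

**(c)** Use the function from Lemma 3.3(a), and note that $N\le k/2$. Put $\eta=4000\eta_0$. We may assume $\eta\le1$.

By Lemma 3.1, (15) and Markov's inequality, with probability at least $0.9$ all test points satisfy $\operatorname{dist}(U^\top y,V)^2\le\eta$. In that case
$$U^\top yy^\top U\preceq8P_V+2\eta P_{V^\perp}.$$
This event intersects the event of Lemma 3.3(a). On the intersection, Lemma B.3 gives $\kappa^{-6k}\le(16\eta)^{k/2}$. Therefore $\eta_0\ge\kappa^{-12}/64000$. ∎
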